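\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\PT}{\mathcal{D}^{\text{PT}}}
\newcommand{\DT}{\mathcal{D}^{\text{DT}}}

\title{A Short Proof of Arrow's Theorem under Polarization and Diversity over Triples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is only partly understood which sets of preference profiles force the conclusion of Arrow's impossibility theorem. Lara, Rajsbaum and Raventós-Pujol found one class of such sets, the domains of \emph{polarization and diversity over triples}. With finitely many voters (at least two), at least three alternatives and strict preferences, every social welfare function on such a domain that is unanimous and independent of irrelevant alternatives has a dictator. Their proof passes to simplicial complexes and then builds an ultrafilter of coalitions. We prove the same theorem from one lemma and a single use of the diversity condition. The lemma is the classical contagion argument, read off from a table of six profiles. We then take a smallest coalition that ever prevails. If one of its members were ever overruled, an intersection would produce a smaller one. Under the same assumptions on voters and domains, the argument also gives a dictator when the social preference is a weak order, and a voter who is never overruled when it is only a strict partial order.
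\end{abstract}

\section{Introduction}

Arrow's impossibility theorem \cite{Arrow} concerns a finite society that must rank three or more alternatives. If all preference profiles are admissible, then a social welfare function (SWF) that respects unanimity and independence of irrelevant alternatives (IIA) has a dictator. On a smaller domain of profiles this conclusion may survive or fail, and one would like to know which profiles are responsible for it.

Lara, Rajsbaum and Raventós-Pujol \cite{LRR} showed that two kinds of profiles suffice (see also the thesis \cite{Lara}). In the first kind, society splits into two camps over a triple of alternatives. In the second, it splits into the at most four groups determined by two coalitions. The domains that contain enough profiles of both kinds form the class $\PT\cap\DT$ of \emph{polarization and diversity over triples}. The main theorem of \cite{LRR} says that on these domains every unanimous SWF satisfying IIA is dictatorial.

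One aim of \cite{LRR} is to develop the topological approach of \cite{Baryshnikov,RR}, and the proof, the only one of this theorem that we know, is built accordingly. It first establishes an equivalence between SWFs and chromatic simplicial maps. It then studies the images of certain cycles in the $2$-skeleton, verifies the three ultrafilter axioms for the almost-decisive coalitions, and applies the description of ultrafilters on a finite set. Eleven lemmas are used along the way.

Arrow's original theorem has several very short proofs, but they choose their profiles freely. The pivotal-voter proofs \cite{Barbera,Geanakoplos,Yu} and the recent proof of Bonifacio \cite{Bonifacio} change the preference of one voter at a time. They do not apply as written to $\PT\cap\DT$, since this class contains a domain in which no such change is possible (Remark~\ref{rmk:six}).

\subsection{Our Contributions}

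We prove the theorem of \cite{LRR}, with its hypotheses and conclusion unchanged, in about half a page (Lemma~\ref{lem:contagion} and Theorem~\ref{thm:main}). The proof relies on no earlier result.

Call a coalition \emph{winning} if, at least once, it is exactly the set of voters who agree with some social comparison. With this definition, a dictator is just a voter who belongs to every winning coalition. Polarization shows that a winning coalition other than the whole society prevails on every pair of alternatives. Now take a smallest winning coalition $G$ and any $d\in G$. If a winning coalition $H$ omitted $d$, one diversity profile would show that $G\cap H$ is winning, although it is smaller than $G$.

Besides the topology, this removes several steps of the usual combinatorial argument. We do not show that a coalition or its complement is winning. We do not split a coalition, reduce to a singleton, or pass from almost-decisive to decisive coalitions. No ultrafilter appears.

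Totality of the social preference is used only in the last sentence of the proof. As a result, on the same domains and with individual preferences still strict, we can also treat social preferences that are weak orders or strict partial orders (Proposition~\ref{prop:ties}). These cases are not covered by the theorem of \cite{LRR}.

\subsection{Additional Related Work}

The individual ingredients of the proof are classical. Lemma~\ref{lem:contagion} is a contagion, or field-expansion, lemma of the kind found in \cite{Arrow,Blau,Sen}, and it has a counterpart in \cite{LRR}. According to \cite{LRR}, the six profiles behind it, and an argument of this type for three alternatives and two or three voters, go back to Fishburn and Kelly \cite{FK}. Propagation along a cycle of implications is also standard in abstract aggregation theory \cite{DH,Nehring}, and passing between overlapping triples is the local approach of \cite{KMS}. The diversity profile is the one that gives closure under intersection in the ultrafilter proofs \cite{CK,KS}, and it plays that role in \cite{LRR}. That a smallest decisive coalition lies inside all the others is familiar from Gibbard's oligarchy theorem \cite{Gibbard}. Our contribution is the arrangement of these ideas, which makes the remaining steps unnecessary.

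The closest arguments that we know are those that choose a minimal coalition on the unrestricted domain. This goes back to Arrow \cite{Arrow}, and a recent version is that of D'Antoni \cite{DAntoni}, extended by Livson and Prokopenko \cite{LP}. In the form given in \cite{LP}, one first proves neutrality, including the fact that the complement of a losing coalition wins, and then treats two cases. A minimal winning coalition with several members is split in two, which produces a Condorcet cycle. One with a single member is shown to be a dictator by a separate lemma and a different profile. Our intersection step replaces both cases. It needs no fact about complements, because the second coalition $H$ is supplied by the assumption that $d$ is overruled.

\section{Preliminaries}

\subsection{Preference Domains}

We keep the notation of \cite{LRR}. The set of voters is $N=\{1,\dots,n\}$ with $n\ge 2$, and the set of alternatives $X$ has at least three elements. A \emph{coalition} is a set $G\subseteq N$, and $G^c=N\setminus G$. A \emph{triple} is a three-element subset of $X$. A \emph{pair} $xy$ is always an ordered pair of distinct alternatives.

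Write $W(X)$ for the set of strict total orders on $X$. On a triple, $xyz$ stands for the order with $x$ first, $y$ second and $z$ last. A \emph{profile} is an element $\vec P=(P_1,\dots,P_n)$ of $W(X)^n$, and a \emph{domain} is a non-empty set $D$ of profiles. Restriction to $Y\subseteq X$ is written $\vec P|_Y$, and $D|_Y=\{\vec P|_Y:\vec P\in D\}$.

The \emph{support} of a pair $xy$ at $\vec P$ is the coalition $\{i\in N: xP_iy\}$. Since preferences are strict, the support of $xy$ determines $\vec P|_{\{x,y\}}$.

\subsection{Social Welfare Functions}

An SWF on $D$ is a map $F\colon D\to W(X)$. We read $xF(\vec P)y$ as ``society ranks $x$ above $y$ at $\vec P$''. The SWF $F$
\begin{itemize}
\item is \emph{unanimous} if $xF(\vec P)y$ whenever $xy$ has support $N$ at $\vec P$;
\item satisfies \emph{IIA} if, for every pair $xy$, the restriction $F(\vec P)|_{\{x,y\}}$ depends only on $\vec P|_{\{x,y\}}$;
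\item is \emph{dictatorial} if there is a voter $d$ such that $xP_dy$ implies $xF(\vec P)y$, for every $\vec P\in D$ and every pair $xy$.
\end{itemize}
A domain is \emph{Arrow-inconsistent} if every unanimous SWF on it that satisfies IIA is dictatorial. It is \emph{super-Arrovian} \cite{FK} if every domain containing it, itself included, is Arrow-inconsistent.

\section{A Generalization of Arrow's Theorem}

Subsection~\ref{sub:class} recalls the class of domains introduced in \cite{LRR}, and Subsection~\ref{sub:proof} contains the proof.

\subsection{Polarization and Diversity over Triples}\label{sub:class}

\begin{definition}\label{def:PT}
A domain $D$ belongs to $\PT$ (\emph{polarization over triples}) if, for every coalition $G\notin\{\varnothing,N\}$ and every triple $Y$, the elements of $Y$ can be named $a,b,c$ so that $D|_Y$ contains the six profiles of Table~\ref{tab:six}.
\end{definition}

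\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|cccccc}
 & 1 & 2 & 3 & 4 & 5 & 6\\ \hline
order of each voter in $G$   & $abc$ & $bac$ & $bca$ & $cba$ & $cab$ & $acb$\\
order of each voter in $G^c$ & $bca$ & $cba$ & $cab$ & $acb$ & $abc$ & $bac$\\ \hline
pair with support $N$        & $bc$ & $ba$ & $ca$ & $cb$ & $ab$ & $ac$\\
first pair with support $G$  & $ab$ & $ac$ & $bc$ & $ba$ & $ca$ & $cb$\\
second pair with support $G$ & $ac$ & $bc$ & $ba$ & $ca$ & $cb$ & $ab$
\end{tabular}
\caption{The top two rows define six profiles on $\{a,b,c\}$, one per column. The bottom three rows are read off from them.}
\label{tab:six}
\end{table}

In \cite{LRR} this condition is stated as a choice between two lists of six profiles. Both lists are Table~\ref{tab:six}, under different namings of the triple (Appendix~\ref{app:match}).

\begin{definition}\label{def:DT}
A domain $D$ belongs to $\DT$ (\emph{diversity over triples}) if, for all coalitions $G,H$ with $G\not\subseteq H$ and $H\not\subseteq G$, there are distinct alternatives $a,b,c$ and a profile in $D$ at which the voters order them as follows:
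\[
G\cap H\colon abc,\qquad G\setminus H\colon cab,\qquad H\setminus G\colon bca,\qquad (G\cup H)^c\colon cba.
\]
\end{definition}

At such a profile, the supports of $ab$, $bc$ and $ac$ are $G$, $H$ and $G\cap H$, respectively. The unrestricted domain $W(X)^n$ satisfies both definitions.

\subsection{Proving the Impossibility through a Smallest Winning Coalition}\label{sub:proof}

\begin{definition}\label{def:win}
Let $F$ be an SWF on $D$. A coalition $G$ \emph{wins} the pair $xy$ if there is a profile $\vec P\in D$ at which $xy$ has support $G$ and $xF(\vec P)y$. A coalition is \emph{winning} if it wins at least one pair.
\end{definition}

If $F$ satisfies IIA and $G$ wins $xy$, then society ranks $x$ above $y$ at \emph{every} profile of $D$ at which $xy$ has support $G$.

\begin{lemma}\label{lem:contagion}
Let $F$ be a unanimous SWF on $D\in\PT$ that satisfies IIA. Then every winning coalition $G\notin\{\varnothing,N\}$ wins every pair.
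\end{lemma}

\begin{proof}
Take any triple and name it as in Definition~\ref{def:PT}. In each column of Table~\ref{tab:six}, the pair with support $N$ and the first pair with support $G$ imply the second by transitivity. (In column 1, $ab$ and $bc$ imply $ac$.) So by unanimity and IIA, if $G$ wins the first pair of a column, it wins the second. The six columns give the cycle
\[
ab\Rightarrow ac\Rightarrow bc\Rightarrow ba\Rightarrow ca\Rightarrow cb\Rightarrow ab .
\]
Hence, if $G$ wins one pair in a triple, it wins all of them.

Now let $G$ win $xy$, and let $uv$ be any pair. If $y=u$, the two pairs lie in a common triple. Otherwise $xy$ shares a triple with $yu$, and $yu$ shares one with $uv$. Either way, $G$ wins $uv$.
\end{proof}

\begin{theorem}[{\cite[Theorem 12]{LRR}}]\label{thm:main}
Let $n\ge 2$ and $|X|\ge 3$. Every domain $D\in\PT\cap\DT$ is Arrow-inconsistent.
\end{theorem}

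\begin{proof}
Let $F$ be a unanimous SWF on $D$ that satisfies IIA. By unanimity, $N$ is winning (at any profile of Table~\ref{tab:six}) and $\varnothing$ is not. Choose a winning coalition $G$ of the smallest size, and a voter $d\in G$.

Suppose that some winning coalition $H$ omits $d$. Then $G\not\subseteq H$. Also $H\not\subseteq G$, since otherwise $H$ would be smaller than $G$. In particular, neither coalition is $\varnothing$ or $N$, so both win every pair by Lemma~\ref{lem:contagion}. Definition~\ref{def:DT} gives a profile at which $ab$, $bc$ and $ac$ have supports $G$, $H$ and $G\cap H$. There society ranks $a$ above $b$ and $b$ above $c$, hence $a$ above $c$. So $G\cap H$ is winning. But it omits $d$, so it is smaller than $G$, a contradiction.

Thus $d$ belongs to every winning coalition, which says that $xF(\vec P)y$ always implies $xP_dy$. Since $F(\vec P)$ and $P_d$ are strict total orders, they are equal, and $d$ is a dictator.
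\end{proof}

The other conclusion of \cite{LRR} about this class follows at once.

\begin{proposition}[{\cite[Proposition 13]{LRR}}]\label{prop:super}
If $D\in\PT\cap\DT$ and $D'\supseteq D$ is a domain, then $D'\in\PT\cap\DT$. Consequently, $D$ is super-Arrovian.
\end{proposition}

\begin{proof}
Definitions~\ref{def:PT} and~\ref{def:DT} only require certain profiles to be present, so they pass from $D$ to $D'$. Now apply Theorem~\ref{thm:main} to $D'$.
\end{proof}

\begin{remark}\label{rmk:six}
For $n=2$ and $X=\{a,b,c\}$, the six profiles of Table~\ref{tab:six} with $G=\{1\}$ already form a domain in $\PT\cap\DT$ (Appendix~\ref{app:six}). Each voter reports each order exactly once, so any change of a single voter's preference leaves the domain. Moreover, a smallest super-Arrovian domain for two voters and $m\ge 3$ alternatives has $\lceil 2m/(m-2)\rceil$ profiles \cite{Dasgupta}, which is six for $m=3$. In this case, therefore, no proof can do with fewer profiles than those of the table.
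\end{remark}

We end by relaxing the social preference. A \emph{strict partial order} is an asymmetric and transitive relation. Such a relation $R$ is the strict part of a weak order if $xRy$ implies $xRz$ or $zRy$, for every $z$. Unanimity, IIA and Definition~\ref{def:win} keep their meaning for maps with values in these relations.

\begin{proposition}\label{prop:ties}
Let $n\ge2$, $|X|\ge3$ and $D\in\PT\cap\DT$. Let $F$ assign a strict partial order on $X$ to each profile of $D$, and suppose that $F$ is unanimous and satisfies IIA.
\begin{enumerate}
\item There is a voter $d$ such that $F(\vec P)\subseteq P_d$ for all $\vec P\in D$.
\item If every $F(\vec P)$ is the strict part of a weak order, then this voter satisfies $F(\vec P)=P_d$ for all $\vec P\in D$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:ties}.

\section{Conclusions}

The impossibility on $\PT\cap\DT$ comes from two uses of transitivity. Polarization carries a coalition's victory around the six pairs of a triple, and from there to all pairs. Diversity then prevents any member of a smallest winning coalition from being overruled.

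The second step needs only one profile, but its two coalitions depend on the SWF, and Definition~\ref{def:DT} provides for every possible choice. It would be interesting to describe the minimal families of pairs of coalitions for which diversity must be assumed.

\appendix
\section{Appendix}

This appendix checks that our definitions are those of \cite{LRR}, verifies the example in Remark~\ref{rmk:six}, and proves Proposition~\ref{prop:ties}. None of it is used in the proof of Theorem~\ref{thm:main}.

\subsection{Comparison with the Original Definitions}\label{app:match}

Write $(P,P')$ for the profile in which the voters of $G$ have order $P$ and the others have order $P'$. For $G\notin\{\varnothing,N\}$ and $Y=\{\alpha,\beta,\gamma\}$, the polarization condition of \cite{LRR} asks that $D|_Y$ contain one of the two sets
\begin{align*}
D_1=\{&(\beta\alpha\gamma,\alpha\gamma\beta),\ (\alpha\beta\gamma,\gamma\alpha\beta),\ (\alpha\gamma\beta,\gamma\beta\alpha),\\
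      &(\gamma\alpha\beta,\beta\gamma\alpha),\ (\gamma\beta\alpha,\beta\alpha\gamma),\ (\beta\gamma\alpha,\alpha\beta\gamma)\},\\
D_2=\{&(\alpha\beta\gamma,\beta\gamma\alpha),\ (\beta\alpha\gamma,\gamma\beta\alpha),\ (\beta\gamma\alpha,\gamma\alpha\beta),\\
      &(\gamma\beta\alpha,\alpha\gamma\beta),\ (\gamma\alpha\beta,\alpha\beta\gamma),\ (\alpha\gamma\beta,\beta\alpha\gamma)\}.
\end{align*}
In the order listed, these are columns 1 to 6 of Table~\ref{tab:six}, with $(a,b,c)=(\beta,\alpha,\gamma)$ for $D_1$ and $(a,b,c)=(\alpha,\beta,\gamma)$ for $D_2$. The other four namings give nothing new, because the substitution $a\mapsto b\mapsto c\mapsto a$ shifts the columns cyclically by two places. So Definition~\ref{def:PT} is equivalent to the original condition.

Definition~\ref{def:DT} is the diversity condition of \cite{LRR}, with $H,a,b,c$ in place of $G',\alpha,\beta,\gamma$.

\subsection{The Domain of Remark \ref{rmk:six}}\label{app:six}

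Polarization holds for $G=\{1\}$ by construction. Exchanging the top two rows of Table~\ref{tab:six} gives the same set of profiles as exchanging the names $a$ and $b$, so it holds for $G=\{2\}$ as well. Diversity for $(G,H)=(\{2\},\{1\})$ is witnessed by column 3. For $(G,H)=(\{1\},\{2\})$ it is witnessed by column 6, with the names $a$ and $c$ exchanged.

\subsection{Proof of Proposition \ref{prop:ties}}\label{app:ties}

\begin{proof}
Apart from the last sentence of the proof of Theorem~\ref{thm:main}, the proofs of that theorem and of Lemma~\ref{lem:contagion} use only that each $F(\vec P)$ is asymmetric and transitive. So the lemma still holds, and some voter $d$ belongs to every winning coalition. This is part 1.

For part 2, let $xP_dy$ at some $\vec P\in D$, and let $H$ be the support of $xy$ at $\vec P$, so that $d\in H$. We must show that $xF(\vec P)y$. If $H=N$, this is unanimity. Otherwise, Definition~\ref{def:PT} gives a profile in $D$ at which the voters of $H$ have order $abc$ and the others have order $bca$. There society ranks $b$ above $c$ by unanimity, so it ranks $b$ above $a$, or $a$ above $c$. The first is impossible, because the support $H^c$ of $ba$ omits $d$. Hence $H$ wins $ac$. By Lemma~\ref{lem:contagion} it wins $xy$, and IIA gives $xF(\vec P)y$.
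\end{proof}

\end{document}
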